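\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Strange attractors in an HIV model]{Strange attractors in an HIV model\\ with trilinear immune growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the HIV model of Allali, Harroudi and Torres, in which cytotoxic T lymphocytes (CTLs) and antibodies need uninfected CD4$^+$ cells in order to grow. We prove that the infection can be chaotic, with no delay and no periodic forcing. First, we find an open set of parameters, with healthy cells turning over much faster than infected ones, for which the untreated chronic steady state is locally stable, while a set of constant drug doses of positive measure produces a strange attractor with an SRB measure. Next, we add one viral variant that the immune system does not recognize. The decay rates of infected cells, virions, CTLs and antibodies are now arbitrary, the death rate of healthy cells is small, and the infection and activation rates are suitably large. For a set of variant infectivities of positive measure, almost every positive solution starting near the formerly stable chronic state is chaotic. In both settings, uncountably many values of the dose or of the infectivity give infinitely many stable periodic solutions. The proofs are asymptotic and use no computer assistance.
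\end{abstract}

\maketitle

\section{Introduction}

HIV destroys the CD4$^+$ T cells on which the adaptive immune response depends. Culshaw, Ruan and Spiteri \cite{CRS} expressed this by making CTL proliferation proportional to the number of healthy cells. Allali, Harroudi and Torres \cite{AHT} did the same for antibodies, and obtained the model
\begin{equation}\label{model}
\left\{
\begin{aligned}
x'&=\lambda-dx-\beta xv,\\
y'&=\beta xv-ay-pyz,\\
v'&=aN(1-u_2)y-\mu v-qvw,\\
z'&=cxyz-hz,\\
w'&=gxvw-\alpha w.
\end{aligned}\right.
\end{equation}
The unknowns are the healthy cells $x$, the infected cells $y$, the virions $v$, the CTLs $z$ and the antibodies $w$. The twelve rate constants are positive. The number $u_2\in[0,1)$ is the efficacy of a drug that inhibits viral production; we keep it constant and call it the dose.

The basic question is what such an infection does in the long run. With the bilinear growth terms $cyz$ and $gvw$ of Wodarz \cite{Wodarz}, Lyapunov functions show that it settles at a steady state selected by reproduction numbers \cite{WPKE,YW}. Convergence theorems for bilinear models with several strains are given in \cite{BS,SZ}. The local analysis in \cite{AHT} suggests the same picture for \eqref{model}. In other viral models, periodic solutions have been obtained from logistic cell growth \cite{WL}, and chaos has been seen numerically in the presence of delays \cite{SWW} or of several cell types and strains \cite{Nurtay}. We know of no earlier proof that an autonomous within-host infection model is chaotic for almost all initial data in an open set.

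Here we give such a proof, in two settings. The first is \eqref{model} itself. For an open set of parameters with $d$ much larger than $a$, the untreated chronic state is stable, and a set of constant doses of positive measure gives a strange attractor (Theorem~\ref{thm:dose}). The estimates for HIV collected in \cite{AHT} have $d<a$, and the second setting covers this ordering. We add one escape variant and allow arbitrary $a,\mu,h,\alpha$. For every small $d$, and suitable $\beta,c,g$ of order $1/d$, the variant turns a stable infection into chaotically recurring outbreaks, for a set of its infectivities of positive measure (Theorem~\ref{thm:escape}). The corresponding bilinear system converges to a steady state, so the dependence on helper cells is the cause. In both settings there are also parameters with infinitely many stable periodic solutions.

These are asymptotic existence results, and we make no claim about the numerical values simulated in \cite{AHT}. On the attractors that we construct, the antibodies (in the first setting) or the variant (in the second) range over many orders of magnitude, while the other components have small relative oscillations.

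The proofs use Fenichel's slow manifolds \cite{Fenichel}, the theory of rank-one attractors of Wang and Young \cite{WY1,WY2}, and the theorem of Newhouse and Robinson \cite{Newhouse,Robinson}. Rank-one theory has been applied to externally forced oscillators in \cite{OS,WO,WY2}; in our case the system supplies its own kicks. Deriving a map from alternating pulses and quiet phases is an idea found in the formal analysis of the Lorenz equations in \cite{FM}. For chaos through singular limits in food chains see \cite{Deng}, and for SRB measures in R\"ossler systems see \cite{Caby}. The new steps are the two reductions and the computation of the limiting return map.

The plan is as follows. Section~\ref{sec:scale} rescales the model and examines its chronic state. Section~\ref{sec:limit} proves that a three-dimensional system, and every small perturbation of it, has strange attractors. Sections~\ref{sec:dose} and~\ref{sec:escape} apply this to therapy and to immune escape. Section~\ref{sec:end} concludes.

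\section{Rescaling and the chronic steady state}\label{sec:scale}

The open positive orthant is forward invariant for \eqref{model}. As in \cite{AHT}, $E_2$ is the steady state with $x,y,v,z>0$ and $w=0$, and $E_4=(x_4,y_4,v_4,z_4,w_4)$ is the positive steady state. Each is unique when it exists. For $u_2=0$, the state $E_4$ exists exactly when
\[
R_1=\frac{aNhg}{\alpha\mu c}>1,\qquad
R_2=\frac{\alpha\beta c(\lambda g-\alpha\beta)}{ahdg^2}>1,
\]
which we assume throughout. Put $b=\beta v_4$, $A=aR_2$ and $M=\mu R_1$. Divide $x,y,v,z$ by $x_4,y_4,v_4,z_4$, and multiply $w$ by $q/\mu$. Then \eqref{model} becomes
\begin{equation}\label{scaled}
\left\{
\begin{aligned}
x'&=d(1-x)+b(1-xv),\\
y'&=A(xv-y)-(A-a)y(z-1),\\
v'&=\mu\big((1-u_2)R_1y-v-vw\big),\\
z'&=h(xy-1)z,\\
w'&=\alpha(xv-1)w.
\end{aligned}\right.
\end{equation}
Every choice of $d,b,a,\mu,h,\alpha>0$ and $R_1,R_2>1$ occurs, even with $\lambda,N,p,q$ prescribed. It suffices to take
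\begin{equation}\label{realize}
x_4=\frac{\lambda}{d+b},\quad y_4=\frac{bx_4}{A},\quad v_4=\frac{aNy_4}{M},\quad
\beta=\frac b{v_4},\quad c=\frac h{x_4y_4},\quad g=\frac\alpha{x_4v_4}.
\end{equation}

\begin{proposition}\label{prop:stable}
Let $u_2=0$ and fix all the constants in \eqref{scaled} except $\alpha$. Then $E_4$ is linearly stable for all sufficiently large $\alpha$.
\end{proposition}

\begin{proof}
In the logarithms of the variables, the Jacobian matrix at $E_4$ is
\[
\begin{pmatrix}
-d-b&0&-b&0&0\\
A&-A&A&a-A&0\\
0&M&-M&0&\mu-M\\
h&h&0&0&0\\
\alpha&0&\alpha&0&0
\end{pmatrix}.
\]
With $k_1=(A-a)h$ and $k_2=(M-\mu)\alpha$, its characteristic polynomial is
\begin{equation}\label{char}
(s^2+As+k_1)\big[s(s+M)(s+d+b)+k_2(s+d)\big]-Ms\big[As(s+d)+k_1b\big].
\end{equation}
As $k_2\to\infty$, three roots tend to those of $(s+d)(s^2+As+k_1)$. The other two are complex conjugates asymptotic to $\pm i\sqrt{k_2}$. The five roots add up to $-(A+M+d+b)$, so the real part of this pair tends to $-(M+b)/2$.
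\end{proof}

\begin{remark}
Proposition~6 of \cite{AHT} states that $E_4$ is stable whenever it exists. This needs a restriction. For $(d,b,a,\mu,h,\alpha)=(10,90,0.1,50,100,200)$ and $R_1=R_2=2$, the polynomial \eqref{char} is
\[
s^5+200.2s^4+20030s^3+105800s^2+130000s+10^6 .
\]
The second Hurwitz determinant of the reversed polynomial is $130000\cdot105800-10^6\cdot20030<0$, so $E_4$ is unstable.
\end{remark}

We now say what we mean by chaos. An invariant probability measure is an \emph{SRB measure} if it has a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds. Such a measure has positive entropy. For a flow $\phi_t$, we call a point $\xi$ \emph{$\nu$-chaotic} if its forward orbit is bounded and, for every continuous function $\Psi$,
\[
\lim_{T\to\infty}\frac1T\int_0^T\Psi(\phi_t\xi)\,dt=\int\Psi\,d\nu,
\qquad
\limsup_{t\to\infty}\frac1t\ln\|D\phi_t(\xi)\|>0 .
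\]

\begin{definition}
A system is \emph{chaotic from} a steady state $E$ if it has an ergodic SRB measure $\nu$, with compact support in the open positive orthant, such that Lebesgue almost every positive point of some neighbourhood of $E$ is $\nu$-chaotic.
\end{definition}

\section{Analysis of a limit system}\label{sec:limit}

Both infection models will be reduced to
\begin{equation}\label{limit}
\dot V=(\ell+P)V,\qquad \dot P=Q-\sigma P,\qquad \dot Q=-P-\sigma Q-V,
\end{equation}
with $\ell$ large and $\sigma>0$ small. The last two equations are equivalent to
\begin{equation}\label{osc}
\ddot P+2\sigma\dot P+(1+\sigma^2)P=-V .
\end{equation}
A pulse of $V$ excites this oscillator, which drives $V$ to a very low level. When $V$ has recovered, the remaining oscillation modifies the size of the next pulse, and hence the next waiting time. In this section $c$ and $C$ denote generic positive constants.

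\subsection{The return map}

The shape of a pulse is given by the solution of
\begin{equation}\label{profile}
\Omega(s)=s-\frac12\int_{-\infty}^s(s-u)^2e^{\Omega(u)}\,du .
\end{equation}
On $s\le-1$, the right side is a contraction on the continuous functions with $s-1\le\Omega(s)\le s$. Its fixed point solves $\Omega'''=-e^\Omega$, and extends to $\mathbb R$ because $\Omega(s)\le s$. Since $\Omega''$ is negative and decreasing, $\Omega(s)\le s-cs^2$ for $s\ge0$. Hence $e^\Omega$ has finite moments of all orders, and $|\Omega'(s)|\le C(1+|s|)$. Set
\[
K=\int_{\mathbb R}e^{\Omega(s)}ds,\qquad L=1000\pi,\qquad \rho=\frac L{2K}.
\]
For a large integer $n$ and $\theta\in[-1,1]$, define $\eps$, $\sigma$ and $\ell$ by
\begin{equation}\label{param}
T_n=2\pi n=\frac K\eps,\qquad K\eps^{-2}e^{-\sigma T_n}=\rho,\qquad \ell=\frac1\eps+\frac\theta K .
\end{equation}
Note that $\sigma$ does not depend on $\theta$. Let $\mathcal D$ be the disc $\{V=1,\ P^2+Q^2\le4\rho^2\}$.

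\begin{proposition}\label{prop:return}
For large $n$, every solution of \eqref{limit} starting at $(1,P_0,Q_0)\in\mathcal D$ returns to $\mathcal D$. The time $T$ and the point $(1,P_1,Q_1)$ of first return satisfy
\[
T-T_n\to\varphi,\qquad (Q_1,P_1)\to-\rho(\cos\varphi,\sin\varphi),\qquad\text{where }\varphi=\theta+2KP_0,
\]
as $n\to\infty$, in $C^3(\mathcal D\times[-1,1])$.
\end{proposition}

\begin{proof}
We let $(P_0,Q_0,\theta)$ range over a bounded open subset of $\mathbb C^3$ containing the real data. It is enough to show that $T,P_1,Q_1$ extend holomorphically to this set and converge uniformly there, because Cauchy's estimates then give the derivatives. Put $\Lambda=\ln(1/\eps)$, and write $O^*(\eps^j)$ for $O(\eps^j\Lambda^k)$ with some fixed $k$. By \eqref{param}, $\sigma=(2+o(1))\eps\Lambda/K$.

Let $V=e^W$ with $W(0)=0$. Let $(Q^0,P^0)$ be the solution of the last two equations of \eqref{limit} with $V$ deleted and the same initial values; it is $O(e^{-\sigma t})$. Variation of constants gives
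\begin{align}
(Q,P)(t)&=(Q^0,P^0)(t)-\int_0^te^{-\sigma(t-u)}\big(\cos(t-u),\sin(t-u)\big)e^{W(u)}du,\label{QP}\\
W(t)&=W^0(t)-\int_0^t\Gamma(t-u)e^{W(u)}du,\label{W}
\end{align}
where $W^0(t)=\ell t+\int_0^tP^0(u)\,du=\ell t+O(\min(t,1))$ and
\[
\Gamma(t)=\int_0^te^{-\sigma u}\sin u\,du=\frac{1-e^{-\sigma t}(\cos t+\sigma\sin t)}{1+\sigma^2}.
\]
For small $t$ we have $\Gamma(t)=t^2/2+O(\sigma t^3+t^4)$ and $W^0(t)=t/\eps+\kappa t+O(t^2)$, with $\kappa=P_0+\theta/K$. Moreover,
\begin{equation}\label{Gamma}
\Gamma(t)\ge ct^2\quad(0\le t\le\pi),\qquad \Gamma(t)\ge c\min(\sigma t,1)\quad(t\ge1).
\end{equation}
The second bound follows from $|\cos t+\sigma\sin t|\le1+\sigma^2/2$.

\smallskip
\emph{Step 1: the pulse.} On $0\le t\le t_1:=4\eps\Lambda$, write $t=\eps(s+3\Lambda)$ and $W=3\Lambda+\Phi(s)$, so that $-3\Lambda\le s\le\Lambda$. Equation \eqref{W} becomes
\[
\Phi(s)=s+\eps\kappa(s+3\Lambda)+O^*(\eps^2)-\int_{-3\Lambda}^s\Big[\frac{(s-u)^2}2+O^*(\eps^2)\Big]e^{\Phi(u)}du .
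\]
For $k>0$, the function $\Omega(ks+j)+3\ln k$ solves \eqref{profile} with the term $s$ replaced by $ks+j+3\ln k$. Differentiating at $(k,j)=(1,0)$, we see that $\Omega_1(s)=(s+3\Lambda-3)\Omega'(s)+3$ satisfies
\[
\Omega_1(s)=s+3\Lambda-\frac12\int_{-\infty}^s(s-u)^2e^{\Omega(u)}\Omega_1(u)\,du .
\]
Integration by parts gives $\int_{\mathbb R}e^\Omega\Omega_1=2K$. On our interval, $\Omega_1=O^*(1)$.

Let $\Delta=\Phi-\Omega-\eps\kappa\Omega_1$. As long as $|\Delta|\le1$,
\[
e^\Phi=e^\Omega\big(1+\eps\kappa\Omega_1+O^*(\eps^2)+O(|\Delta|)\big).
\]
The integrals over $u<-3\Lambda$ in the equations for $\Omega$ and $\Omega_1$ are $O^*(\eps^3)$. Subtracting these equations from the one for $\Phi$ therefore gives
\[
|\Delta(s)|\le O^*(\eps^2)+C\int_{-3\Lambda}^s(s-u)^2e^{\Omega(u)}|\Delta(u)|\,du .
\]
Now $(s-u)^2\le(1+s^2)(1+u^2)$, and $(1+u^2)^2e^{\Omega(u)}$ is integrable. Gronwall's inequality for $|\Delta(s)|/(1+s^2)$ yields $\Delta=O^*(\eps^2)$. By continuity, the solution exists and this bound holds on the whole interval. Thus
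\begin{equation}\label{mass}
e^Wdt=(1+o(1))\,\eps^{-2}e^\Omega ds,\qquad
\int_0^{t_1}e^Wdt=\frac K{\eps^2}+\frac{2K\kappa}\eps+O^*(1).
\end{equation}

\smallskip
\emph{Step 2: the quiet phase.} Put $B=1+4\sup|\varphi|$, $t_2=T_n-B$ and
\[
\widetilde W(t)=W^0(t)-\int_0^{t_1}\Gamma(t-u)e^{W(u)}du .
\]
We claim that $\operatorname{Re}\widetilde W\le-c\Lambda^2$ on $[t_1,t_2]$. By \eqref{Gamma} and \eqref{mass}, the integrand has nonnegative real part. We consider three ranges.

For $t_1\le t\le\pi$, keep only $u\le3t_1/4$, which corresponds to $s\le0$. This gives $\operatorname{Re}\widetilde W\le Ct/\eps-c(t/\eps)^2$. The claim follows since $t/\eps\ge4\Lambda$.

For $t\ge\pi$ we have $\operatorname{Re}\widetilde W\le Ct/\eps-c\eps^{-2}\min(\sigma t,1)$. Since $\sigma/\eps\to\infty$, there is a fixed $c_1\in(0,1)$ such that the first term is at most half the size of the second for $t\le c_1T_n$. Hence $\operatorname{Re}\widetilde W\le-c\Lambda/\eps$ on $[\pi,c_1T_n]$.

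Finally, let $t=T_n-\tau$ with $B\le\tau\le(1-c_1)T_n$. Here $\Gamma(t-u)=1+O(\sigma^2+e^{-\sigma t})$, so \eqref{param} and \eqref{mass} give
\begin{equation}\label{late}
\widetilde W(T_n-\tau)=-\ell\tau-\frac\varphi\eps+O^*(1)+O(e^{\sigma\tau}).
\end{equation}
As $e^{\sigma T_n}=O(\eps^{-2})$, convexity gives $e^{\sigma\tau}\le1+C\tau\eps^{2c_1-1}=o(\tau/\eps)$. Thus $\operatorname{Re}\widetilde W\le-\tau/(2\eps)$, and the claim is proved.

The kernels in \eqref{QP} and \eqref{W} are bounded. As long as $|W-\widetilde W|\le1$, the times $u\in[t_1,t_2]$ therefore contribute $O(T_ne^{-c\Lambda^2})=o(1)$ to these integrals. By continuity, the solution exists up to $t_2$. From \eqref{QP}, \eqref{mass} and \eqref{late},
\[
W(t_2)=-\frac{B+\varphi+o(1)}\eps,\qquad (Q,P)(t_2)=-\rho\big(\cos(-B),\sin(-B)\big)+o(1).
\]

\smallskip
\emph{Step 3: the arrival.} Continue the solution with $W$ as independent variable, along the segment $W=(1-s)W(t_2)$, $0\le s\le1$. While $(Q,P)$ stays bounded,
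\[
\frac{dt}{ds}=-\frac{W(t_2)}{\ell+P}=B+\varphi+o(1).
\]
Also $\int_0^1|e^W|\,ds=O(\eps)$ and $\sigma\to0$. By Gronwall's inequality, $(Q,P)$ stays within $o(1)$ of the solution of $d(Q,P)/ds=(B+\varphi)(-P,Q)$, and in particular stays bounded. At $s=1$ we obtain the stated limits. The values at $s=1$ are holomorphic in the data.

It remains to see that, for real data, this is the first return. We have $W<0$ on $[t_1,T)$. Suppose that $W(t)=0$ with $0<t\le t_1$. By Rolle's theorem, $P=-\ell$ at an earlier time, so \eqref{QP} gives $\int_0^te^W\ge\ell-C$. The same formula then gives $Q(t)\le C-\frac12\int_0^te^W\le-\ell/3$, and the point is outside $\mathcal D$.
\end{proof}

Write $(Q,P)=-\rho r(\cos\vartheta,\sin\vartheta)$, and let $\mathcal A\subset\mathcal D$ be the annulus $\frac12\le r\le\frac32$. For large $n$, the first return map is an embedding of $\mathcal D$ into the interior of $\mathcal A$. On $\mathcal A$ it converges in $C^3$, jointly with $\theta$, to
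\begin{equation}\label{sine}
(\vartheta,r)\longmapsto(\theta-Lr\sin\vartheta,\ 1).
\end{equation}
In the variables $(W,P,Q)$, the divergence of \eqref{limit} is $-2\sigma$. By Liouville's formula, the Jacobian determinant of the return map in the coordinates $(\vartheta,r)$ is
\begin{equation}\label{det}
e^{-2\sigma T}\,\frac{\ell+P_0}{\ell+P_1}\,\frac{r_0}{r_1}=(1+o(1))\,e^{-2\sigma T_n}\,r_0 .
\end{equation}

\subsection{Strange attractors and periodic sinks}

We use two known theorems. The first is a special case of the results of \cite{WY1,WY2}, as formulated in \cite[Section~3.2]{WO} and \cite[Section~4]{OS}.

\begin{theorem}[Wang and Young]\label{thm:WY}
Let $\mathcal R_{n,\theta}:\mathcal A\to\mathcal A$ be embeddings that converge in $C^3(\mathcal A\times[-1,1])$ to $(F_\theta(\vartheta,r),1)$, and put $f_\theta=F_\theta(\cdot,1)$. Assume the following.
\begin{enumerate}
\item The ratio of any two values of $|\det D\mathcal R_{n,\theta}|$ on $\mathcal A$ is bounded, uniformly in $n$ and $\theta$.
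\item The critical set $\mathcal C$ of $f_0$ is finite and nonempty. On its $\delta_0$-neighbourhood $\mathcal C'$ we have $f_0''\ne0$, and outside $\mathcal C'$ we have $|f_0'|\ge27$. The orbits of the critical values stay at distance more than $2\delta_0$ from $\mathcal C$. Each maximal interval of monotonicity is mapped onto the circle.
\item For each $\vartheta\in\mathcal C'\setminus\mathcal C$ there is $j\ge1$ such that $f_0^i(\vartheta)\notin\mathcal C'$ for $0<i<j$ and $|(f_0^j)'(\vartheta)|>3^j$.
\item At $\theta=0$, each critical value of $f_\theta$ and its dynamical continuation (the nearby point that keeps its itinerary) have different derivatives in $\theta$.
\item $\partial_rF_\theta(\vartheta,1)\ne0$ at the critical points of $f_\theta$.
\end{enumerate}
Then for every large $n$ there is a set of $\theta$ of positive Lebesgue measure for which $\mathcal R_{n,\theta}$ has a unique ergodic SRB measure. For these $\theta$, almost every point of $\mathcal A$ is generic for that measure and has a positive upper Lyapunov exponent.
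\end{theorem}

\begin{theorem}[Newhouse \cite{Newhouse}, Robinson \cite{Robinson}]\label{thm:NR}
Suppose that a $C^3$ family of surface diffeomorphisms has a saddle with Jacobian of modulus less than one, and a quadratic homoclinic tangency of this saddle that unfolds with nonzero speed. Then, arbitrarily near the parameter of tangency, there is an interval in which a residual set of parameters gives infinitely many periodic sinks.
\end{theorem}

The construction behind Theorem~\ref{thm:NR} takes place near the unstable manifold of the saddle, so it applies to embeddings of $\mathcal A$ into its interior.

\begin{proposition}\label{prop:robust}
There are an integer $n$, a compact box $\mathcal B\subset\mathbb R^3$ and a neighbourhood $\mathcal N$ of the family \eqref{limit}, \eqref{param} in $C^4(\mathcal B\times[-1,1])$ such that every family in $\mathcal N$ has the following properties.
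\begin{enumerate}
\item It has a return map from $\mathcal D$ into $\mathcal A$, along orbits in $\{V>0\}\cap\operatorname{int}\mathcal B$. Near the origin it has a hyperbolic equilibrium with one unstable eigenvalue. One branch of the unstable manifold reaches the interior of $\mathcal D$ within $\operatorname{int}\mathcal B$.
\item For a set of $\theta$ of positive measure, the return map satisfies the conclusion of Theorem~\ref{thm:WY}.
\item For uncountably many $\theta$, the return map has infinitely many periodic sinks.
\end{enumerate}
\end{proposition}

\begin{proof}
The origin is an equilibrium of \eqref{limit} with eigenvalues $\ell$ and $-\sigma\pm i$. Follow its unstable branch in $V>0$, and put $\zeta=Q+iP$. While $|\zeta|\le\ell/2$, we have $\dot V\ge\ell V/2$ and $d|\zeta|/dt\le V$, so $|\zeta|\le2V/\ell$. The branch therefore crosses $\mathcal D$ transversally, with $|\zeta|\le2/\ell$.

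For each large $n$, choose a box $\mathcal B_n$ whose interior contains the origin, this arc and all the return arcs. Choose $\mathcal N_n$ so small that its members satisfy (1), and that their return maps are embeddings within $1/n$ of the unperturbed one in $C^3$. By \eqref{det}, we may also require their determinant ratios on $\mathcal A$ to be at most $4$. Take an arbitrary member of each $\mathcal N_n$, with return map $\mathcal R_{n,\theta}$. We show that (2) and (3) hold for all large $n$. This suffices, since otherwise we could have chosen a member that fails one of them for every $n$.

\smallskip
\emph{Property (2).} The limit is \eqref{sine}, so $f_\theta(\vartheta)=\theta-L\sin\vartheta$ and $\mathcal C=\{\pm\pi/2\}$. Hypotheses (1) and (5) of Theorem~\ref{thm:WY} are clear. As $L\in2\pi\mathbb Z$, both critical values equal $\theta$ on the circle. For $\theta=0$ this is the repelling fixed point $0$. Its continuation $\vartheta(\theta)$ solves $\vartheta+L\sin\vartheta=\theta$, so $\vartheta'(0)=1/(1+L)\ne1$. This is hypothesis (4). Hypothesis (2) holds with $\delta_0=\arcsin(27/L)$.

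For hypothesis (3), let $\vartheta$ be at distance $t\in(0,\delta_0)$ from $\mathcal C$. Then $f_0(\vartheta)\equiv\pm s$, where
\[
0<s=L(1-\cos t)\le L\sin^2t\le729/L<1/2,
\]
and $|f_0'(\vartheta)|=L\sin t\ge\sqrt{Ls}$. Put $\vartheta_1=\pm s$ and $\vartheta_{i+1}=-L\sin\vartheta_i\in\mathbb R$. On $[-\frac12,\frac12]$ we have $L/2\le|f_0'|\le L$. Hence there is a first $j$ with $|\vartheta_j|>1/2$, and $L^{j-1}s>1/2$. The earlier $\vartheta_i$ lie outside $\mathcal C'$, and
\[
|(f_0^j)'(\vartheta)|\ge\sqrt{Ls}\,(L/2)^{j-1}\ge(\sqrt L/2)^j>3^j .
\]
Thus Theorem~\ref{thm:WY} applies.

\smallskip
\emph{Property (3).} For $\theta$ near $0$, the map \eqref{sine} has the hyperbolic fixed point $(\vartheta(\theta),1)$, with multipliers $-L\cos\vartheta(\theta)$ and $0$. Its local unstable manifold lies in $r=1$. Its local stable manifold is the curve $\theta-Lr\sin\vartheta=\vartheta(\theta)$, which is a graph over $r$. Local invariant manifolds depend continuously on the map, together with their derivatives, even when the map is not invertible \cite[Appendix~1]{PT}. So $\mathcal R_{n,\theta}$ has a saddle whose Jacobian tends to $0$. Its local unstable and stable manifolds are graphs $r=\chi^u_{n,\theta}(\vartheta)$ and $\vartheta=\chi^s_{n,\theta}(r)$, which converge to the curves above in $C^2$, jointly with $\theta$.

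Iterating the inverse branch $-\arcsin(\cdot/L)$, we find $\vartheta_*$ in the domain of the unstable graphs, and $j\ge1$, with $f_0^j(\vartheta_*)=\pi/2$ and $(f_0^j)'(\vartheta_*)\ne0$. For $(\vartheta,\theta)$ near $(\vartheta_*,0)$, put
\[
(\hat\vartheta,\hat r)=\mathcal R_{n,\theta}^{j+1}\big(\vartheta,\chi^u_{n,\theta}(\vartheta)\big),\qquad
D_n(\vartheta,\theta)=\hat\vartheta-\chi^s_{n,\theta}(\hat r),
\]
with $\hat\vartheta$ taken near $0$. The zeros of $D_n$ are homoclinic points. The functions $D_n$ converge in $C^2$ to $D=f_\theta^{j+1}(\vartheta)+L-\vartheta(\theta)$. At $(\vartheta_*,0)$,
\[
D=\partial_\vartheta D=0,\qquad \partial_\vartheta^2D=L\,(f_0^j)'(\vartheta_*)^2\ne0,\qquad \partial_\theta D=\frac L{1+L}\ne0 .
\]
Thus $(D,\partial_\vartheta D)$ has a nondegenerate zero, which persists for large $n$. It is a quadratic tangency unfolding with nonzero speed, and Theorem~\ref{thm:NR} applies.
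\end{proof}

From now on $n$, $\sigma$, $\mathcal B$ and $\mathcal N$ are fixed, and $\ell$ is the affine function of $\theta$ given by \eqref{param}.

\subsection{Passing to higher dimensions}

We recall Fenichel's theorem \cite{Fenichel,Jones}. Consider a sufficiently smooth system
\[
\dot\xi=\mathcal F(\xi,\omega,\delta),\qquad \delta^j\dot\omega=\mathcal G(\xi,\omega,\delta),\qquad j\in\{1,2\},
\]
where $\xi$, and any further parameters, range over a compact box. Suppose that for $\delta=0$ the function $\mathcal G$ vanishes on a graph $\omega=\omega_0(\xi)$, along which all eigenvalues of $D_\omega\mathcal G$ have negative real parts. Then for small $\delta>0$ there is a locally invariant graph $\omega=\omega_0(\xi)+O(\delta)$, with any prescribed finite smoothness in $\xi$, $\delta$ and the parameters. A neighbourhood of this graph retracts onto it by a $C^1$ submersion that commutes with the flow. Nearby solutions approach their projections at a uniform exponential rate, as long as the projections stay over the box.

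We call a graph with such a retraction an \emph{attracting slow manifold}. A family of systems with parameter $\theta$ \emph{reduces into $\mathcal N$} if it has an attracting slow manifold over $\mathcal B$ on which, after a constant change of time scale, it belongs to $\mathcal N$.

\begin{proposition}\label{prop:lift}
A family that reduces into $\mathcal N$ has the following properties.
\begin{enumerate}
\item Over a point near the origin, it has a hyperbolic equilibrium $E$ with exactly one unstable eigenvalue.
\item For a set of $\theta$ of positive measure, there are an ergodic SRB measure $\nu$ with compact support in $V>0$, and an open set $\mathcal U\subset\{V>0\}$ in which almost every point is $\nu$-chaotic. An unstable branch of $E$ enters $\mathcal U$.
\item For uncountably many $\theta$, there are infinitely many asymptotically stable periodic orbits in $V>0$.
\end{enumerate}
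\end{proposition}

\begin{proof}
The directions transverse to the slow manifold contract exponentially. Hence (1) and (3) follow from Proposition~\ref{prop:robust}.

For (2), let $\nu$ be the normalized suspension of the SRB measure of the return map. It is ergodic. It is an SRB measure of the full system, because the transverse contraction adds no unstable directions. Let $\mathcal U_0$ be the union of the orbits, for $t>0$, of the interior points of $\mathcal D$. This set is open in the slow manifold and forward invariant. The return time is smooth, positive and bounded, so almost every point of $\mathcal U_0$ is $\nu$-chaotic for the reduced flow $\bar\phi_t$.

Let $\Pi$ be the retraction, and let $\mathcal U$ be the part of $\Pi^{-1}(\mathcal U_0)$ in a thin neighbourhood of the slow manifold. Preimages of null sets under a submersion are null. A point $\xi\in\mathcal U$ has the same time averages as $\Pi\xi$, because the two orbits are asymptotic. Finally, differentiating $\Pi\circ\phi_t=\bar\phi_t\circ\Pi$ gives $\|D\phi_t(\xi)\|\ge c\|D\bar\phi_t(\Pi\xi)\|$, with $c$ independent of $t$.
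\end{proof}

We shall combine this with a standard consequence of the Hartman--Grobman theorem, which we call \emph{saddle passage}. Let $E$ be hyperbolic with one unstable eigenvalue, and choose two open sets, each meeting one of the two unstable branches. Then every solution that starts close enough to $E$, off its local stable manifold, enters one of these sets.

\section{Constant therapy}\label{sec:dose}

\begin{theorem}\label{thm:dose}
Let $I\subset(0,1)$ be a nonempty open interval. There is a nonempty open set of the twelve rate constants of \eqref{model}, on which $d/a$ is large, with the following properties.
\begin{enumerate}
\item For $u_2=0$, the state $E_4$ exists and is locally asymptotically stable.
\item For a set of doses $u_2\in I$ of positive Lebesgue measure, \eqref{model} is chaotic from its steady state $E_2$.
\item For uncountably many $u_2\in I$, \eqref{model} has infinitely many positive, asymptotically stable periodic orbits.
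\end{enumerate}
\end{theorem}

\begin{proof}
Fix $R_1>1$ with $1-1/R_1\in I$. For $0<\eta\le\delta$, take in \eqref{scaled}
\begin{equation}\label{choice}
a=\sigma,\quad A=2\sigma,\quad d=\frac1\delta,\quad b=\mu=\frac1{\delta^2},\quad
h=\frac{1+\sigma^2}{\sigma\delta},\quad \alpha=\frac1{\delta\eta},
\end{equation}
and choose the dose by
\begin{equation}\label{dose}
(1-u_2)R_1=1+\delta\eta\ell .
\end{equation}
Then $u_2$ is a nonconstant affine function of $\theta$, with values in $I$ when $\delta$ is small. Introduce coordinates $(V,Y,Z,U,S)$ by
\[
w=\frac{\delta\eta V}{1+\sigma^2},\quad y=1+\eta Y,\quad z=1+\frac{\eta Z}\sigma,\quad xv=1+\delta\eta U,\quad \frac yv=1+\delta\eta S .
\]
On bounded sets, $xy=1+\delta\eta(U+S+O(\delta))$ and $x=1-\eta(Y+O(\delta))$. Here and below, $O(\delta)$ means $\delta$ times a smooth function of the coordinates, $\theta$, $\delta$ and $\eta/\delta\in[0,1]$. With $J=\ell+S-V/(1+\sigma^2)$, we find
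\[
\frac{x'}x=\frac\eta\delta\big(Y-U+O(\delta)\big),\quad
\frac{y'}y=\eta\big(-2\sigma Y-Z+O(\delta)\big),\quad
\frac{v'}v=\frac\eta\delta\big(J+O(\delta)\big).
\]
Hence \eqref{scaled} takes the form
\begin{equation}\label{fast1}
\begin{aligned}
V'&=(U+O(\delta))V, &\qquad \delta^2U'&=Y-U+J+O(\delta),\\
Y'&=-2\sigma Y-Z+O(\delta), & \delta^2S'&=-J+O(\delta),\\
Z'&=(1+\sigma^2)(U+S)+O(\delta).
\end{aligned}
\end{equation}
The form is unchanged if the seven constants in \eqref{choice} are multiplied by factors $1+\delta e_i$ with $|e_i|\le1$. We treat the $e_i$ and $\eta/\delta$ as further parameters.

For $\delta=0$, the right sides of the fast equations vanish on the graph $U=Y$, $S=V/(1+\sigma^2)-\ell$. Their Jacobian in $(U,S)$ is $\left(\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right)$. By Fenichel's theorem there is an attracting slow manifold. As $\delta\to0$, the system on it converges in $C^4$, uniformly in the further parameters, to
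\[
V'=YV,\qquad Y'=-2\sigma Y-Z,\qquad Z'=(1+\sigma^2)(Y-\ell)+V .
\]
This is \eqref{limit} in the coordinates $P=Y-\ell$, $Q=-\sigma(Y+\ell)-Z$. Fix $\delta$ so small that the family reduces into $\mathcal N$ for all $0<\eta\le\delta$ and $|e_i|\le1$.

Now fix $\eta$ so small that Proposition~\ref{prop:stable} applies to \eqref{choice}. This is possible because only $\alpha$ depends on $\eta$. Linear stability is an open condition, and $R_1$ enters the treated system only through \eqref{dose}. Therefore (1), the inclusion $u_2\in I$ and the reduction into $\mathcal N$ all hold on an open set of $(d,b,a,A,\mu,h,\alpha,R_1)$. Its preimage in the space of the twelve original constants is open, and it is nonempty by \eqref{realize}.

Proposition~\ref{prop:lift} gives (3), together with $E$, $\nu$ and $\mathcal U$. Near $E$, the factor multiplying $V$ in \eqref{fast1} is close to $\ell>0$. It follows that $w=0$ at $E$, so $E=E_2$. It also follows that the local stable manifold of $E_2$ lies in the invariant hyperplane $w=0$, and that the two unstable branches lie in $w>0$ and $w<0$. A positive solution cannot enter $w<0$. By saddle passage, every positive solution starting near $E_2$ enters $\mathcal U$, and it is there at some rational time. Preimages of null sets under the flow are null, so almost all of these solutions are $\nu$-chaotic. This proves (2).
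\end{proof}

\section{Immune escape}\label{sec:escape}

We now take $u_2=0$ and add a variant with infected cells $\tilde y$ and virions $\tilde v$. It has infectivity $\tilde\beta$ and is recognized by neither CTLs nor antibodies. Otherwise it is identical to the resident virus. The equations for $y,v,z,w$ in \eqref{model} are kept, and
\begin{equation}\label{escape}
\left\{
\begin{aligned}
x'&=\lambda-dx-\beta xv-\tilde\beta x\tilde v,\\
\tilde y'&=\tilde\beta x\tilde v-a\tilde y,\\
\tilde v'&=aN\tilde y-\mu\tilde v .
\end{aligned}\right.
\end{equation}
We call these seven equations the \emph{escape model}. Rescale as in Section~\ref{sec:scale}, and multiply $\tilde v$ by $\tilde\beta$ and $\tilde y$ by $\tilde\beta aN/\mu$. Since $\beta Nx_4/\mu=R_1R_2$, system \eqref{escape} becomes
\begin{equation}\label{escape2}
x'=d(1-x)+b(1-xv)-x\tilde v,\qquad \tilde y'=a(mx\tilde v-\tilde y),\qquad \tilde v'=\mu(\tilde y-\tilde v),
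\end{equation}
with $m=R_1R_2\tilde\beta/\beta$.

The two trilinear responses regulate the products $xy$ and $xv$. When $b$ is large, this leaves $x$ only weakly restrained, and the resident infection becomes the oscillator \eqref{osc}. The variant provides the pulses.

\begin{theorem}\label{thm:escape}
Fix any positive $\lambda,a,\mu,h,\alpha,N,p,q$ and any $R_1,R_2>1$. For every sufficiently small $d>0$ there are $\beta,c,g$, of order $1/d$ and giving these values of $R_1,R_2$, with the following properties.
\begin{enumerate}
\item Without the variant, $E_4$ is locally asymptotically stable.
\item For a set of $\tilde\beta\in(0,\beta)$ of positive Lebesgue measure, the escape model is chaotic from $(E_4,0,0)$.
\item For uncountably many $\tilde\beta\in(0,\beta)$, the escape model has infinitely many positive, asymptotically stable periodic orbits.
\end{enumerate}
\end{theorem}

\begin{proof}
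Put
\[
\hat h=h\Big(1-\frac1{R_2}\Big),\qquad \hat\alpha=\alpha\Big(1-\frac1{R_1}\Big),\qquad \gamma=\frac{a\mu}{a+\mu},
\]
\[
d_0=\frac{1+\sigma^2}{2\sigma},\qquad b_0=\frac{\hat\alpha\hat hM}{2\sigma(M+\hat h)} .
\]
Write $d=d_0\delta$, and take $b=b_0/\delta$ and $m=1+\delta\ell/\gamma$. The constants $\beta,c,g$ given by \eqref{realize} are of order $1/d$. The infectivity $\tilde\beta$ is a nonconstant affine function of $\theta$, and $\tilde\beta<\beta$ for small $\delta$. For $\tilde v>0$, introduce coordinates by
\[
\tilde v=\frac{\delta^2V}{2\sigma\gamma},\qquad z=1+\frac{\delta AX}{A-a},\qquad w=R_1-1+\delta^2R_1H,
\]
\[
\frac yv=1+\delta^2S,\qquad \frac{xv}y=1+\delta X+\delta^2G,\qquad \frac{\tilde y}{\tilde v}=1+\delta F,\qquad xv=1+\delta^3U .
\]
On bounded sets, $x=1+\delta X+O(\delta^2)$ and $xy=1+\delta^2S+O(\delta^3)$. Substitution gives
\[
\frac{x'}x=\delta^2\Big(-d_0X-b_0U-\frac V{2\sigma\gamma}+O(\delta)\Big),\qquad
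\frac{y'}y=\delta^2AG,\qquad \frac{v'}v=\delta^2M(S-H),
\]
\[
\frac{\tilde y'}{\tilde y}=\delta a\Big(\frac\ell\gamma+X-F+O(\delta)\Big),\qquad \frac{\tilde v'}{\tilde v}=\delta\mu F .
\]
Set $J=-d_0X-b_0U-V/(2\sigma\gamma)+M(S-H)$. The escape model becomes
\begin{equation}\label{fast2}
\begin{aligned}
V'&=\delta\mu FV, &\qquad S'&=AG-M(S-H)+O(\delta),\\
X'&=\delta\big(\hat hS+O(\delta)\big), & G'&=J-AG-\hat hS+O(\delta),\\
H'&=\delta\big(\hat\alpha U+O(\delta)\big), & F'&=a(\ell/\gamma+X)-(a+\mu)F+O(\delta),\\
\delta U'&=J+O(\delta).
\end{aligned}
\end{equation}
The right sides are smooth, also across $V=0$ and $\delta=0$.

We apply Fenichel's theorem twice. First let $U$ be the only fast variable, with the other six in a large box. Since $\partial J/\partial U=-b_0<0$, there is an attracting slow manifold, as smooth as we wish, on which $J=O(\delta)$. On this manifold use the time $\delta t$, denoted by a dot. The variables $S,G,F$ are now fast, with Jacobian
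\[
\begin{pmatrix}-M&A&0\\-\hat h&-A&0\\0&0&-a-\mu\end{pmatrix}
\]
at $\delta=0$. All its eigenvalues have negative real parts. We obtain a second attracting slow manifold, over $(V,X,H)$. Composing the two retractions shows that it is an attracting slow manifold of \eqref{fast2}. For $\delta=0$ it is given by
\[
AG=M(S-H)=-\hat hS,\qquad \mu F=\ell+\gamma X,\qquad b_0U=-d_0X-\hat hS-\frac V{2\sigma\gamma}.
\]
Thus $\dot V=(\ell+\gamma X)V$ and $\dot X=\hat hS=\hat hMH/(M+\hat h)$. From $\dot H=\hat\alpha U$ and the choice of $b_0$,
\[
\ddot X=2\sigma b_0U=-(1+\sigma^2)X-2\sigma\dot X-V/\gamma .
\]
For $P=\gamma X$ this is \eqref{osc}. With $Q=\dot P+\sigma P$, which is a linear function of $(X,H)$, we recover \eqref{limit}. Hence the family reduces into $\mathcal N$ for all small $\delta$.

Proposition~\ref{prop:lift} gives (3), together with $E$, $\nu$ and $\mathcal U$. At $E$, the number $\mu F$ is close to $\ell$, so $V=0$. The resident components of $E$ then form a positive steady state of \eqref{scaled}, which must be $E_4$. The Jacobian of \eqref{fast2} at $E$ is block triangular, with blocks for $V$, for the five resident variables, and for $F$. Its only unstable eigenvalue belongs to the first block. Since $E$ is hyperbolic, the resident block is stable. This proves (1).

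Return to the variables of \eqref{escape2}. The Jacobian at $(E_4,0,0)$ is block triangular, with the resident block and the block $\left(\begin{smallmatrix}-a&am\\\mu&-\mu\end{smallmatrix}\right)$. As $m>1$, this point is hyperbolic with one unstable eigenvalue, and the eigenvector has a nonzero $\tilde v$ component. The unstable branch of $E$ that enters $\mathcal U$ tends to $(E_4,0,0)$ in backward time, so it is one unstable branch of that point. The other branch enters $\tilde v<0$.

Choose $1<m_1<m$. Then
\[
\Big(\frac{\tilde y}a+\frac{m_1\tilde v}\mu\Big)'=(m_1-1)\tilde y+(mx-m_1)\tilde v .
\]
So the variant grows exponentially while a positive solution stays near $(E_4,0,0)$, and no positive point lies on the local stable manifold. By saddle passage, every positive solution starting near $(E_4,0,0)$ enters $\mathcal U$. Statement (2) follows as in Theorem~\ref{thm:dose}.
\end{proof}

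In this construction $1<m<R_2$ when $d$ is small. The following comparison, which uses the Lyapunov function method of \cite{Korobeinikov,SZ}, shows that the chaos comes from the trilinear terms.

\begin{proposition}
In the rescaled escape model, replace the immune equations by $z'=h(y-1)z$ and $w'=\alpha(v-1)w$. If $1<m<R_2$, then all positive solutions converge to one steady state.
\end{proposition}

\begin{proof}
There is a positive steady state with $x_*=1/m$, $y_*=v_*=1$, $z_*=(Ax_*-a)/(A-a)$, $w_*=R_1-1$ and $\tilde y_*=\tilde v_*=(d+b)(m-1)$. For each variable $\xi$, put $[\xi]=\xi-\xi_*-\xi_*\ln(\xi/\xi_*)$. The function
\[
[x]+\frac bA[y]+\frac{bx_*}M[v]+\frac{b(A-a)}{Ah}[z]+\frac{b\mu x_*}{M\alpha}[w]+\frac{x_*}a[\tilde y]+\frac{x_*}\mu[\tilde v]
\]
is proper on the open orthant. Its derivative along solutions is
\[
-\frac{d(x-x_*)^2}x+bx_*\Big(3-\frac{x_*}x-\frac{xv}{x_*y}-\frac yv\Big)
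+x_*\tilde v_*\Big(3-\frac{x_*}x-\frac{x\tilde v}{x_*\tilde y}-\frac{\tilde y}{\tilde v}\Big).
\]
By the inequality of arithmetic and geometric means, this is nonpositive, and it vanishes only if $x=x_*$, $y=v$ and $\tilde y=\tilde v$. Along an orbit in that set, $\tilde v$ is constant, and then so are $v$ and $y$ because $x'=0$. This forces $z=z_*$ and $w=w_*$, then $y=v=1$, and finally $\tilde v=\tilde v_*$. LaSalle's principle completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

When both immune responses depend on healthy CD4$^+$ cells, reproduction numbers no longer determine the outcome of the infection. We proved that a constant dose can produce a strange attractor when $d/a$ is large, and that a single escape variant can do so when $d/a$ is small and the infection and activation rates are suitably large. In each case the chaos occurs for a parameter set of positive measure and for almost every positive initial state near a steady state. Other parameters give infinitely many stable periodic regimes. The mechanism is the same in both cases: by Proposition~\ref{prop:return}, the rescaled intervals between pulses approximately obey $T\mapsto T_n+\theta-L\sin T$. It remains open how far the chaotic regions extend towards measured parameter values, and how the optimal control problem of \cite{AHT} behaves inside them.

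\end{document}
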